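\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\A}{\bm{A}}
\newcommand{\Ab}{\bar{\bm{A}}}
\newcommand{\B}{\bm{B}}
\newcommand{\DD}{\bm{D}}
\newcommand{\F}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
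\newcommand{\Ms}{\bm{M}_{\mathrm{SDP}}}
\newcommand{\bP}{\bm{P}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\Qh}{\widehat{\bm{Q}}}
\newcommand{\R}{\bm{R}}
\newcommand{\T}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\Ub}{\bar{\bm{U}}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\bXi}{\bm{\Xi}}

\title{\textbf{Rotational Synchronization Alone Detects Communities:\\ Order by Disorder in a Semidefinite Program}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programs for joint community detection and rotational synchronization contain constraints that encode the number or the sizes of the clusters. We ask what happens when all of these constraints are deleted. What remains is the ordinary synchronization SDP, which relaxes a non-convex problem that prefers to merge the clusters. We prove that the relaxation nevertheless separates them, and that the noise between the clusters is the cause. With edge probabilities $p$ within clusters and $q$ across them, the solution converges to the ground truth if and only if $q\gg p^2$, and its rank then gives the number of clusters. For $q\asymp p^2$ we find the limit law of the solution and of its rank. At logarithmic degrees, a rounding step with no parameters achieves exact recovery above an explicit sharp threshold, for any fixed number of clusters of linear size.
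\end{abstract}

\section{Introduction}
\label{sec:intro}

When a data set contains rotated copies of several different objects, two tasks have to be solved together: sorting the copies into classes, and aligning the copies within each class. The standard example is class averaging in cryo-electron microscopy, where two images can be aligned only if they were taken from similar directions. Fan, Khoo and Zhao~\cite{fkz} modeled this situation by a stochastic block model with $K$ clusters whose edges carry rotations in $\SO(d)$. An edge within a cluster appears with probability $p$ and carries the correct alignment. An edge across clusters appears with probability $q$ and carries a uniformly random rotation.

Their estimators start from the semidefinite program (SDP) for synchronization~\cite{singer,ling} and add bounds on the sum of the block norms in each row. These programs take either the cluster sizes or $K$ as input, and exact recovery was proved for $K=2$. The spectral method of~\cite{fkzspec} and the generalized power method of~\cite{ccs} also take $K$ as input. Information-theoretic limits for finite groups were found in~\cite{fz}.

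In this work, we ask whether the added constraints are needed at all. There is a good reason to think that they are. Without them, merging two clusters with a suitable relative rotation increases the non-convex objective. Moreover, the expected objective of the SDP does not depend on the blocks between clusters, so nothing appears to push those blocks towards zero. We show that they go to zero anyway, provided that there is \emph{enough noise}.

The mechanism is known in physics as order by disorder. Each node adapts slightly to its random edges. It can only respond to forces perpendicular to its current position, so the total gain is largest when different clusters occupy orthogonal subspaces. Effects of this kind make two randomly coupled magnetic or superconducting layers order at right angles~\cite{henley,slon,yuan}; see~\cite{crawford} for a rigorous result on a related spin model. In our setting, the non-convex problem has no room for orthogonal subspaces, and the relaxation supplies it.

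\subsection{Our contributions}
For fixed $K$ and $d$, with $p$ above the connectivity threshold and $q=O(p)$, we prove three results on the synchronization SDP. (1) Its solution is described, up to a vanishing error, by the solution of an explicit strongly concave program with $K\times K$ blocks. (2) It has a phase transition at $q\asymp p^2$. Above the transition the solution converges to the ground truth and has rank exactly $Kd$. At and below the transition it converges in law to a random limit, and so does its rank. For example, with two equal clusters, $d=2$ and all pairs observed, the relaxation is tight with limiting probability $1/e$. (3) When $p=\alpha\log n/n$ and $q=\beta\log n/n$, a rounding step based on determinants achieves exact recovery above a threshold that we determine sharply. For equal clusters, the recovery region contains those proved in~\cite{fkz,ccs}, although we use neither $K$ nor the sizes. For $d\geq3$ and large $\alpha$, the admissible $\beta$ is larger by a factor $d^2$.

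Most previous analyses of this SDP concern a single cluster, and show that it is tight~\cite{bbs,zb,ling} or nearly tight~\cite{zhang}. Here it succeeds by being far from tight. Cucuringu and Tyagi~\cite{ct} tested it numerically on a different heterogeneous model, in which every node carries several angles. For the ordinary block model, label recovery from an SDP that is not tight is studied in~\cite{gfl}. Our blockwise estimates use the leave-one-out method of~\cite{zb}, together with a Lipschitz replacement of the normalization map as in~\cite{zhang}.

\subsection{Organization}
Section~\ref{sec:model} gives the model and the SDP. Section~\ref{sec:method} states the three main theorems and derives each from a few lemmas. Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{sec:tools} collects the technical tools, and Appendix~\ref{sec:proofs} proves the lemmas.

\subsection{Notations}
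We write $\|\X\|$ and $\fn{\X}$ for the operator and Frobenius norms, $\langle\X,\Y\rangle=\Tr(\X^\top\Y)$, and $\sym(\X)=(\X+\X^\top)/2$. Matrices are divided into $d\times d$ blocks $\X_{ij}$. Unless defined otherwise, $\X_i$ is the $i$-th block row. For a matrix with $d$ rows, $\sigma_{\min}$ is its $d$-th singular value. An event holds with high probability (w.h.p.) if its probability tends to one. We use $\OP$ and $\oP$ for orders in probability, measured in Frobenius norm for matrices, and $\Rightarrow$ for convergence in law. Implicit constants do not depend on $n$ or on node indices. Finally, $\R$ without an index is a Haar distributed element of $\SO(d)$.

\section{The probabilistic model and problem formulation}
\label{sec:model}

Fix $K,d\geq2$. The $n$ nodes form clusters $C_1,\dots,C_K$ of sizes $m_k$, with $m_k/n\to\rho_k>0$. Node $i$ has a label $\kappa(i)$ and an unknown rotation $\R_i\in\SO(d)$. The observation matrix $\A$ is symmetric with $\A_{ii}=\bm0$. Independently for $i<j$,
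\begin{equation}
\A_{ij}=\begin{cases}
\R_i\R_j^\top, & \text{with probability $p$ if }\kappa(i)=\kappa(j),\\
\text{a Haar rotation}, & \text{with probability $r$ if }\kappa(i)=\kappa(j),\\
\text{a Haar rotation}, & \text{with probability $q$ if }\kappa(i)\neq\kappa(j),\\
\bm0, & \text{otherwise}.
\end{cases}
\label{eq:model}
\end{equation}
We call edges of the first kind \emph{clean}, and the other edges \emph{outliers}. The model of~\cite{fkz} is the case $r=0$. Throughout the paper we assume
\begin{equation}
\liminf_{n\to\infty}\ \min_k\frac{m_kp}{\log n}>1,\qquad q=O(p),\qquad r=O(q),\qquad n^2q\to\infty.
\label{eq:assume}
\end{equation}
The first condition puts each cluster above the connectivity threshold. We abbreviate
\[
D:=np,\qquad D_k:=m_kp,\qquad N:=n^2q,\qquad \varepsilon:=D^{-1/2}+N^{-1/2}.
\]
Note that $N=O(nD)$. Let $\Ph\in\mathbb R^{nd\times Kd}$ have blocks $\Ph_{ik}=\R_i$ if $\kappa(i)=k$, and $\bm0$ otherwise. The ground truth is $\M^*=\Ph\Ph^\top$.

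\subsection{Problem formulation}
With no information on the clusters, the non-convex program in~\cite[Section 2.1]{fkz} becomes
\begin{equation}
\max\ \sum_{k}\sum_{i,j\in\mathcal C_k}\langle\A_{ij},\bm{\mathcal R}_i\bm{\mathcal R}_j^\top\rangle
\quad\text{over all partitions $\{\mathcal C_k\}$ and all }\bm{\mathcal R}_i\in\SO(d).
\label{eq:nonconvex}
\end{equation}
Its basic relaxation is the synchronization SDP
\begin{equation}
\Ms\in\argmax_{\M\in\mathcal E_n}\ \langle\A,\M\rangle,\qquad
\mathcal E_n:=\{\M\in\mathbb R^{nd\times nd}:\ \M\succeq0,\ \M_{ii}=\I_d\text{ for all }i\}.
\label{eq:sdp}
\end{equation}
All our results hold for an arbitrary measurable choice of the maximizer.

\begin{remark}
If some edge joins two clusters $C_k\neq C_l$, then almost surely the true partition is not optimal for~\eqref{eq:nonconvex}. Indeed, choose optimal rotations for the true partition as a function of the blocks within clusters. Then $\B=\sum_{i\in C_k,j\in C_l}\bm{\mathcal R}_i^\top\A_{ij}\bm{\mathcal R}_j$ is almost surely a nonzero element of the linear span of $\SO(d)$. Since $\E\langle\B,\R\rangle=0$, some rotation has positive inner product with $\B$. Merging the two clusters with this relative rotation increases the objective.
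\end{remark}

Conjugation by $\diag(\R_1,\dots,\R_n)$ preserves $\mathcal E_n$, the law of the outliers, ranks, and the determinants of blocks. Hence \emph{in all lemmas and proofs we take $\R_i=\I_d$}. Let $x_i$ be the number of clean edges at $i$, and let $\bm S$ be the part of $\A$ formed by the outliers. We put
\[
\X:=\diag(x_i\I_d),\quad \DD:=\diag(D_{\kappa(i)}\I_d),\quad \Ab:=\A-p\M^*,\quad \Y:=\bm S\Ph,\quad \bG:=\Ph^\top\bm S\Ph .
\]
Thus $\Y_{il}$ is the sum of the outliers between $i$ and $C_l$, and
\begin{equation}
\A\Ph=\X\Ph+\Y=\DD\Ph+\Ab\Ph.
\label{eq:APhi}
\end{equation}

\section{Semidefinite relaxation without cluster constraints}
\label{sec:method}

\subsection{Reduction to a program with $K\times K$ blocks}
\label{sec:reduction}

Let $\gamma_2=1/2$ and $\gamma_d=(d+1)/(2d)$ for $d\geq3$. We define
\begin{equation}
\Qh:=\argmax_{\Q\in\mathcal E_K}\ \sum_{k\neq l}\Big(\langle\bG_{kl},\Q_{kl}\rangle-\frac{\gamma_dw_{kl}}{2}\fn{\Q_{kl}}^2\Big),\qquad w_{kl}:=\frac{(m_k+m_l)\,q}{p}.
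\label{eq:reduced}
\end{equation}
The maximizer is unique by strict concavity. Let $\mathbb S$ be the space of symmetric $K\times K$ block matrices whose blocks lie in the linear span of $\SO(d)$. For $d\geq3$ it contains all symmetric matrices, and for $d=2$ it is the space of Hermitian $K\times K$ matrices written in real form. We always have $\Qh\in\mathbb S$: when $d=2$, the program is invariant under conjugation of all blocks by the rotation through $\pi/2$.

\begin{theorem}
\label{thm:reduction}
Under~\eqref{eq:assume},
\[
\frac1n\fn{\Ms-\Ph\Qh\Ph^\top}=\OP(\varepsilon),\qquad\text{and}\qquad
\frac1n\fn{\Ms-\M^*}=\OP\Big(\varepsilon+\frac{p}{\sqrt q}\Big).
\]
\end{theorem}

Here, the linear term in~\eqref{eq:reduced} is what one gets by treating each cluster as a rigid body. It has size $n\sqrt q$ and tends to merge the clusters. The quadratic term comes from the deformations of the clusters. It has size $nq/p$ and acts as a ridge penalty on the blocks between clusters, although \eqref{eq:sdp} has a linear objective. The two terms balance when $q\asymp p^2$.

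\subsubsection{The sketch of proof}
The dual variable of~\eqref{eq:sdp} cannot be guessed, because $\Ms$ is not explicit. Instead, we compress the actual dual variable into an approximate certificate for~\eqref{eq:reduced}. The lemmas are proved in Appendix~\ref{sec:proof_reduction}.

\paragraph{Step 1: Derive and expand the KKT conditions.}
Write $\Ms=\V\V^\top$ with $\V\in\mathbb R^{nd\times nd}$, so that $\V_i\V_i^\top=\I_d$. Since \eqref{eq:sdp} is strictly feasible, there are symmetric $d\times d$ matrices $\La_i$ with
\begin{equation}
\La:=\diag(\La_1,\dots,\La_n)-\A\succeq0,\qquad \La\V=\bm0.
\label{eq:kkt}
\end{equation}
As $\A_{ii}=\bm0$, we have $\La_i\succeq0$. Therefore $(\A\V)_i=\La_i\V_i$ is a polar decomposition (see Appendix~\ref{sec:polar}). Let $\Ub_k$ be the average of $\V_i$ over $i\in C_k$, and let $\bU_k$ be a polar factor of $\Ub_k$. We stack these into $\Ub,\bU\in\mathbb R^{Kd\times nd}$ and define
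\begin{gather*}
\Q:=\bU\bU^\top\in\mathcal E_K,\qquad \Z_i:=\sym\Big(\sum_l\Y_{il}\Q_{l\kappa(i)}\Big),\qquad \Z:=\diag(\Z_1,\dots,\Z_n),\\
\bXi:=\DD^{-1}(\Y-\Z\Ph),\qquad \Ps:=\Ph+\bXi,\qquad \Om:=\diag(\La_1,\dots,\La_n)-\X-\Z .
\end{gather*}

\begin{lemma}
\label{lem:expand}
We have $\fn{\Ub-\bU}=\OP(1/D)$ and
\[
\fn{\bXi}=\OP(\sqrt N/D),\qquad \fn{\V-\Ps\bU}=\OP(\sqrt N/D^{3/2}),\qquad \fn{\Om}=\OP(\sqrt{N/D}).
\]
\end{lemma}

\paragraph{Step 2: Construct an approximate null space.}
All $Kd$ columns of $\Ps$ are nearly annihilated by $\La$, whatever the rank of $\Ms$.

\begin{lemma}
\label{lem:null}
We have $\La\Ph=-\DD\bXi+\Om\Ph$ and $\fn{\La\Ps}=\OP(\sqrt{N/D})$.
\end{lemma}

\paragraph{Step 3: Compress the dual variable.}
For $\B\in\mathbb R^{d\times d}$ let $\mathcal L(\B):=\E[\sym(\R\B^\top)\R]$. By Lemma~\ref{lem:haar}, $\mathcal L$ is multiplication by $\gamma_d$ on the span of $\SO(d)$, and $\langle\mathcal L(\B),\B\rangle\geq\fn{\B}^2/2$ for all $\B$.

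\begin{lemma}
\label{lem:compress}
The matrix $\T:=\Ps^\top\La\Ps\succeq0$ satisfies $\langle\T,\Q\rangle=\OP(N/D^2)$ and
\[
\T_{kl}=-\bG_{kl}+w_{kl}\,\mathcal L(\Q_{kl})+\OP(\varepsilon N/D),\qquad k\neq l.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\bm E=\Qh-\Q$, whose diagonal blocks vanish. Since $\langle\T,\Qh\rangle\geq0$, Lemma~\ref{lem:compress} gives
\[
\sum_{k\neq l}\langle-\bG_{kl}+w_{kl}\mathcal L(\Q_{kl}),\bm E_{kl}\rangle\geq-\OP(N/D)\,(\varepsilon^2+\varepsilon\fn{\bm E}).
\]
The first order optimality condition for $\Qh$, together with $\mathcal L(\Qh_{kl})=\gamma_d\Qh_{kl}$, gives
\[
\sum_{k\neq l}\langle\bG_{kl}-w_{kl}\mathcal L(\Qh_{kl}),\bm E_{kl}\rangle\geq0.
\]
We add the two inequalities and use $w_{kl}\asymp N/D$. This yields $\fn{\bm E}^2\leq\OP(1)(\varepsilon^2+\varepsilon\fn{\bm E})$, so
\begin{equation}
\fn{\Q-\Qh}=\OP(\varepsilon).
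\label{eq:QQ}
\end{equation}
By Lemma~\ref{lem:expand}, $\fn{\V-\Ph\bU}=\OP(\sqrt{n/D})$. Hence $\fn{\Ms-\Ph\Q\Ph^\top}=\OP(n/\sqrt D)$, and the first claim follows. The objective in~\eqref{eq:reduced} vanishes at $\I_{Kd}$, so it is nonnegative at $\Qh$. Since $\fn{\bG}=\OP(\sqrt N)$, we get
\begin{equation}
\fn{\Qh-\I_{Kd}}=\OP(D/\sqrt N)=\OP(p/\sqrt q),
\label{eq:QI}
\end{equation}
which gives the second claim.
\end{proof}

\subsection{The phase transition and the rank}
\label{sec:phase}

Let $\Ga\in\mathbb S$ have zero diagonal blocks and independent centered Gaussian blocks $\Ga_{kl}$ for $k<l$, whose covariance is $\rho_k\rho_l$ times that of $\R$. For $d\geq3$, the entries of $\Ga_{kl}$ are independent with variance $\rho_k\rho_l/d$. For $d=2$, $\Ga_{kl}$ is a circular complex Gaussian with variance $\rho_k\rho_l$. Given $0\leq\lambda<\infty$, we define
\begin{equation}
\Q^\lambda:=\argmax_{\Q\in\mathcal E_K\cap\mathbb S}\ \sum_{k\neq l}\Big(\langle\Ga_{kl},\Q_{kl}\rangle-\frac{\gamma_d\sqrt\lambda}{2}(\rho_k+\rho_l)\fn{\Q_{kl}}^2\Big).
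\label{eq:limit}
\end{equation}

\begin{theorem}
\label{thm:phase}
Assume~\eqref{eq:assume}, and let $q/p^2\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item If $\lambda=\infty$, then $\fn{\Ms-\M^*}=\oP(n)$. If also $r=o(p)$, then $\rank\Ms=Kd$ w.h.p.
\item If $\lambda<\infty$, then $(\Qh,\rank\Ms)\Rightarrow(\Q^\lambda,\rank\Q^\lambda)$, and $\Q^\lambda\neq\I_{Kd}$ almost surely.
\end{enumerate}
Consequently, under~\eqref{eq:assume} alone, $\fn{\Ms-\M^*}=\oP(n)$ if and only if $q/p^2\to\infty$.
\end{theorem}

The relaxation is called \emph{tight} when $\rank\Ms=d$. In the simplest case the probability of this event has a closed form.

\begin{corollary}
Let $K=d=2$ and $q/p^2\to\lambda<\infty$. Then $\rank\Ms\in\{2,4\}$ w.h.p., and
\[
\PP\{\rank\Ms=2\}\to\exp\Big(-\frac{\lambda}{4\rho_1\rho_2}\Big).
\]
\end{corollary}

\begin{proof}
The block $\Q^\lambda_{12}$ is the complex number $z$ that maximizes $\mathrm{Re}(\Ga_{12}\bar z)-\sqrt\lambda|z|^2/4$ over $|z|\leq1$. The real rank of $\Q^\lambda$ is $2$ if $|z|=1$, and $4$ otherwise. The first case occurs when $|\Ga_{12}|^2\geq\lambda/4$, and $|\Ga_{12}|^2$ is exponential with mean $\rho_1\rho_2$.
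\end{proof}

\subsubsection{The sketch of proof}
Closeness in Frobenius norm only bounds the rank from below. For the upper bound we control the null space of $\La$. The lemmas are proved in Appendix~\ref{sec:proof_phase}.

\paragraph{Step 1: Control every block of the dual variable.}
Let $\sigma:=c_0D$, with $c_0$ from Lemma~\ref{lem:inputs}.

\begin{lemma}
\label{lem:blockwise}
Suppose either that $q=O(p^2)$, or that $q/p^2\to\infty$ and $r=o(p)$. Then
\[
\max_i\fn{(\A\V)_i-(\A\Ph)_i\bU}=\oP(D),
\]
and w.h.p.\ $\La_i\succeq2\sigma\I_d$ for all $i$.
\end{lemma}

\paragraph{Step 2: Transfer null vectors to $\T$.}
The lower bound on $\La_i$ allows us to compress null vectors without losing dimensions.

\begin{lemma}
\label{lem:kernel}
Under the hypotheses of Lemma~\ref{lem:blockwise}, $\rank\Ms\leq Kd$ w.h.p., and the $\rank\Ms$ smallest eigenvalues of $\T$ are $\OP(N/D^{3/2})$.
\end{lemma}

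\paragraph{Step 3: Show strict complementarity in the limit.}
The next lemma is in the spirit of the genericity results in~\cite{aho}.

\begin{lemma}
\label{lem:generic}
Fix $0\leq\lambda<\infty$. Almost surely, \eqref{eq:limit} has a unique maximizer, and $\rank\T^\circ+\rank\Q^\lambda=Kd$ for every symmetric $\T^\circ$ such that
\begin{equation}
\T^\circ\succeq0,\qquad \T^\circ\Q^\lambda=\bm0,\qquad \T^\circ_{kl}=-\Ga_{kl}+\gamma_d\sqrt\lambda(\rho_k+\rho_l)\Q^\lambda_{kl}\quad(k\neq l).
\label{eq:limitkkt}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
The rows of $\Ub$ are combinations of rows of $\V$. By Lemma~\ref{lem:expand} and~\eqref{eq:QQ}, we therefore have
\begin{equation}
\rank\Ms\geq\rank(\Ub\Ub^\top),\qquad \Ub\Ub^\top=\Qh+\oP(1).
\label{eq:ranklower}
\end{equation}
Part 1 follows from Theorem~\ref{thm:reduction}, \eqref{eq:QI}, \eqref{eq:ranklower} and Lemma~\ref{lem:kernel}.

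Now let $\lambda<\infty$, so that $\sqrt N=O(D)$. By Lindeberg's theorem, the off-diagonal part of $\bG/\sqrt N$ converges in law to $\Ga$. Also $w_{kl}/\sqrt N\to\sqrt\lambda(\rho_k+\rho_l)$. On a compact set, the maximizer is continuous in these coefficients at every point where it is unique. Thus $\Qh\Rightarrow\Q^\lambda$, jointly with the previous convergence. For small $t>0$, the matrix $\I_{Kd}+t\Ga$ is feasible for~\eqref{eq:limit} and has positive objective, so $\Q^\lambda\neq\I_{Kd}$.

By Lemma~\ref{lem:compress}, $\Tr\T=\langle\T,\Q\rangle-\sum_{k\neq l}\langle\T_{kl},\Q_{kl}\rangle=\OP(\sqrt N)$. So every subsequence has a further subsequence along which $\T/\sqrt N$ and $\rank\Ms$ also converge jointly in law, to limits $\T^\circ$ and $\varrho$. Lemma~\ref{lem:compress} shows that $\T^\circ$ satisfies~\eqref{eq:limitkkt}. Since the rank is lower semicontinuous, \eqref{eq:ranklower} gives $\varrho\geq\rank\Q^\lambda$. Since $N/D^{3/2}=o(\sqrt N)$, Lemma~\ref{lem:kernel} gives $\varrho\leq Kd-\rank\T^\circ$. The two bounds agree by Lemma~\ref{lem:generic}, which proves part 2.

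Finally, if $q/p^2\not\to\infty$, we pass to a subsequence with a finite limit $\lambda$. Along it, $n^{-2}\fn{\Ms-\M^*}^2\Rightarrow\sum_{k\neq l}\rho_k\rho_l\fn{\Q^\lambda_{kl}}^2$, which is almost surely positive.
\end{proof}

\subsection{Exact recovery with an unknown number of clusters}
\label{sec:exact}

\paragraph{Rounding.} We obtain a partition from $\Ms$ as follows.
\begin{enumerate}
\item Draw $\lceil\sqrt{\log n}\rceil$ nodes independently and uniformly, and call them pivots.
\item Link two pivots $j,j'$ if $\det(\Ms)_{jj'}>1/2$. The connected components are the groups.
\item Assign each node $i$ to the group of a pivot $j$ that maximizes $\det(\Ms)_{ij}$.
\end{enumerate}
Determinants are convenient because the SDP distorts all blocks in the $i$-th row by a common positive definite factor, which does not affect the maximizer in step 3.

Let $\psi_d(t):=\E\exp(t\Tr\R/d)$. In terms of modified Bessel functions, $\psi_2(t)=I_0(t)$ and $\psi_3(t)=e^{t/3}(I_0(2t/3)-I_1(2t/3))$. We define
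\begin{equation}
g_{kl}(t):=\rho_k\alpha(1-e^{-t})-\rho_l\beta(\psi_d(t)-1),\qquad J:=\min_{k\neq l}\ \sup_{t\geq0}\ g_{kl}(t).
\label{eq:J}
\end{equation}

\begin{theorem}
\label{thm:exact}
Let $p=\alpha\log n/n$ and $q=(\beta+o(1))\log n/n$, with $\alpha\min_k\rho_k>1$ and $\beta\geq0$. Suppose that $q/p^2\to\infty$, which is automatic if $\beta>0$, and that $r=O(q)$ and $r=o(p)$. If $J>1$, then w.h.p.\ the rounding returns the true partition. If $J<1$, then w.h.p.\ it does not.
\end{theorem}

When $r=0$, the true partition also gives $\M^*$ exactly: each cluster is connected w.h.p., and one multiplies the observed rotations along a spanning tree. We stress that $J=1$ is the threshold of this estimator. For $\beta>0$ we do not claim that it is the information-theoretic limit.

\begin{remark}[Adding noise helps]
The hypothesis $q/p^2\to\infty$ can be enforced by the user. Given data with $r=0$, fill each unobserved pair with a Haar rotation with probability $1/n$. The result is again of the form~\eqref{eq:model}, with the same $\alpha$ and $\beta$, and it satisfies the hypotheses of Theorem~\ref{thm:exact}. In particular, suppose $q=O(p^2)$ and $n^2q\to\infty$. On the original data $\Ms$ does not converge to $\M^*$. After pure noise is added it does, and the rounding is exact whenever $\alpha\min_k\rho_k>1$.
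\end{remark}

For $K$ equal clusters, the known sufficient conditions have the form
\begin{equation}
0<\tau<\alpha,\qquad \alpha-\tau\log(e\alpha/\tau)>K.
\label{eq:old}
\end{equation}
In~\cite[Theorem 3.1]{fkz}, where $K=2$, one has $\tau=\sqrt{2\beta}$ for $d=2$ and $\tau=2\sqrt\beta$ for $d\geq3$. In~\cite[Theorem 2]{ccs}, one has $\tau=\sqrt{2K\beta}$. All of these conditions imply ours.

\begin{lemma}
\label{lem:compare}
If $\rho_k=1/K$ for all $k$ and \eqref{eq:old} holds for some $\tau\geq\sqrt{K\beta}>0$, then $J>1$.
\end{lemma}

To quantify the gain, take $d\geq3$, $\beta=c\alpha^2$ and $\alpha\to\infty$. Then $g_{kl}(u/\alpha)\to(u-cu^2/(2d^2))/K$, so $J>1$ whenever $c<d^2/(2K)$. The earlier conditions require $c<1/(2K)$. For two clusters of unknown sizes, the condition in~\cite[Section 3.3]{fkz} requires $\alpha\min_k\rho_k\geq2/(1-\log2)\approx6.52$ however small $\beta$ is, whereas $J\to\alpha\min_k\rho_k$ as $\beta\to0$.

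\subsubsection{The sketch of proof}
The lemmas of this subsection are proved in Appendix~\ref{sec:proof_exact}.

\paragraph{Step 1: Find every block of the solution.}
Let $\bm h_i:=(\A\Ph)_i\in\mathbb R^{d\times Kd}$, and let $\bP_i:=(\bm h_i\bm h_i^\top)^{-1/2}\bm h_i$ be its polar factor.

\begin{lemma}
\label{lem:entries}
Suppose $q/p^2\to\infty$ and $r=o(p)$. Then w.h.p.\ all singular values of all $\bm h_i$ are of order $D$, and $\sum_i\fn{\bP_i-\Ph_i}^2=O(n/D)$. Moreover,
\[
\max_{i,j}\fn{(\Ms)_{ij}-\bP_i\bP_j^\top}=\oP(1).
\]
\end{lemma}

\paragraph{Step 2: Compare the determinants.}
It remains to solve a large deviation problem for sums of random rotations.

\begin{lemma}
\label{lem:ld}
In the setting of Theorem~\ref{thm:exact}, there is $\eta>0$ with the following property. If $J>1$, then w.h.p.\ $x_i^d-\det\Y_{il}\geq\eta\log^dn$ for all $i$ and all $l\neq\kappa(i)$. If $J<1$, then w.h.p.\ $\det\Y_{il}-x_i^d\geq\eta\log^dn$ for some $i$ and some $l\neq\kappa(i)$.
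\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
W.h.p.\ every cluster contains a pivot. On the event of Lemma~\ref{lem:entries}, the sum of $\fn{\bP_j-\Ph_j}^2$ over the pivots has conditional expectation $O(\sqrt{\log n}/D)=o(1)$. Hence $\bP_j=\Ph_j+\oP(1)$ uniformly over the pivots, and w.h.p.\ step 2 groups them correctly. Uniformly over nodes $i$ and pivots $j\in C_l$, we also get
\[
(\Ms)_{ij}=(\bm h_i\bm h_i^\top)^{-1/2}(\A\Ph)_{il}+\oP(1).
\]
By~\eqref{eq:APhi} and Lemma~\ref{lem:inputs}(iv), it follows that
\[
\det(\Ms)_{ij}=\oP(1)+\frac{\omega_i}{\log^dn}\cdot\begin{cases}x_i^d,&l=\kappa(i),\\ \det\Y_{il},&l\neq\kappa(i),\end{cases}
\]
where w.h.p.\ all $\omega_i:=\det(\bm h_i\bm h_i^\top/\log^2n)^{-1/2}$ lie between two positive constants. Both claims now follow from Lemma~\ref{lem:ld}.
\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}

The synchronization SDP solves the joint problem with no constraint that refers to clusters. The random edges between clusters generate a quadratic penalty that takes the place of such constraints, and this penalty dominates exactly when $q\gg p^2$.

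Our results are asymptotic with $K$ and $d$ fixed. It would be useful to know how fast $K$ may grow, since applications involve many classes. Another question is whether the clusters still become orthogonal at bounded degree, where the expansion in Lemma~\ref{lem:expand} is unavailable. Finally, large instances of~\eqref{eq:sdp} are usually solved by low rank factorization. Theorem~\ref{thm:phase} shows that rank $Kd$ is enough to represent the solution, and one may ask whether local search finds it at a comparable rank.

\appendix

\section{Important technical ingredients}
\label{sec:tools}

\subsection{Perturbation of polar decompositions}
\label{sec:polar}
A polar decomposition of $\bH\in\mathbb R^{d\times s}$, with $s\geq d$, is a factorization $\bH=\B\V$ with $\B\succeq0$ and $\V\V^\top=\I_d$. It always exists, and $\B=(\bH\bH^\top)^{1/2}$. We call $\V$ a polar factor. The following bounds are of a standard type, and we include the short proof.

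\begin{lemma}
\label{lem:polar}
Let $\bH=\B\V$ be a polar decomposition.
\begin{enumerate}
\item[(i)] If $\bH'=\B'\V'$ is another one with $\B'\succeq s_0\I_d\succ0$, then $\fn{\V-\V'}\leq2\fn{\bH-\bH'}/s_0$.
\item[(ii)] Suppose $\bH=\bU+\F'+\F''$ with $\bU\bU^\top=\I_d$, and let $e=\fn{\F'}^2+\fn{\F''}$. Then
\[
\B=\I_d+\sym(\F'\bU^\top)+O(e),\qquad \V=\bU+\F'-\sym(\F'\bU^\top)\bU+O(e),
\]
with constants that depend only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\langle\bH',\V'-\V\rangle=\frac12\Tr(\B'(\V-\V')(\V-\V')^\top)\geq\frac{s_0}{2}\fn{\V-\V'}^2$. Likewise $\langle\bH,\V-\V'\rangle\geq0$. Add these and apply the Cauchy--Schwarz inequality.

(ii) Let $\F=\F'+\F''$ and $\bm\delta=\V-\bU$. By (i), $\fn{\bm\delta}\leq2\min\{\fn{\F},\sqrt d\}$. Considering separately whether $\F'$ or $\F''$ has the larger norm, we see that $\fn{\F}\fn{\bm\delta}$ and $\fn{\bm\delta}^2$ are $O(e)$. Since $\sym(\bU\bm\delta^\top)=-\bm\delta\bm\delta^\top/2$,
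\[
\B=\sym(\bH\V^\top)=\I_d+\sym(\F\bU^\top)-\bm\delta\bm\delta^\top/2+\sym(\F\bm\delta^\top)=\I_d+\sym(\F\bU^\top)+O(e).
\]
Hence $\bm\delta=\F-(\B-\I_d)\V=\F-\sym(\F\bU^\top)\bU+O(e)$. Replacing $\F$ by $\F'$ costs $O(e)$.
\end{proof}

\subsection{Moments and concentration for random rotations}

\begin{lemma}
\label{lem:haar}
The map $\mathcal L$ commutes with transposition. It equals $\gamma_d$ times the identity on the span of $\SO(d)$, and the identity on the orthogonal complement of that span.
\end{lemma}

\begin{proof}
We have $\mathcal L(\B)=(\B+\E[\R\B^\top\R])/2$. For $d\geq3$, Schur orthogonality gives $\E[R_{ab}R_{a'b'}]=\delta_{aa'}\delta_{bb'}/d$, so $\E[\R\B^\top\R]=\B/d$. For $d=2$, a matrix $\B$ in the span commutes with $\R$, and $\E[\R^2]=\bm0$. A matrix $\B$ in the complement is symmetric and traceless, so $\R\B^\top\R=\B$. Both subspaces are closed under transposition.
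\end{proof}

We use two known inequalities. First, for independent centered variables $|\xi_j|\leq b$ with total variance at most $v$, Bennett's inequality~\cite[Theorem 2.9]{blm} implies
\begin{equation}
\PP\Big\{\Big|\sum_j\xi_j\Big|\geq t\Big\}\leq2\exp\Big(-\frac{t}{2b}\log\Big(1+\frac{bt}{v}\Big)\Big).
\label{eq:bennett}
\end{equation}
Second, let $\B$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. Suppose that the variances in each row sum to at most $v$. By~\cite[Corollary 3.12 and Remark 3.13]{bvh}, there is a universal constant $c$ such that
\begin{equation}
\PP\{\|\B\|\geq c\sqrt v+t\}\leq n\exp(-t^2/(cb^2)).
\label{eq:bvh}
\end{equation}

\begin{lemma}
\label{lem:inputs}
Under~\eqref{eq:assume}, the following hold for some constants $c_0,c_1>0$.
\begin{enumerate}
\item[(i)] W.h.p.\ $\|\Ab\|\leq c_1\sqrt D$, all $x_i$ and $D_k$ are at least $4c_0D$, and for all $i$ the quantities $x_i$, $\fn{\Y_i}$ and $\sum_j\fn{\Ab_{ij}}$ are at most $c_1D$.
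\item[(ii)] $\fn{\bG}^2$ and $\fn{\Y}^2$ are $\OP(N)$, while $\sum_i\fn{\Y_i}^4$ and $\sum_i(x_i-D_{\kappa(i)})^2\fn{\Y_i}^2$ are $\OP(ND)$.
\item[(iii)] For all $k$ and all $l\neq h$, we have $\sum_{i\in C_h}\Y_{ik}\otimes\Y_{il}=\delta_{kl}\,m_hm_lq\,\E[\R\otimes\R]+\OP(\varepsilon N)$.
\item[(iv)] If $r=o(p)$, then $\max_i\fn{\Y_{i\kappa(i)}}=\oP(D)$. If $q=O(p^2)$, then $\max_i\fn{\Y_i}=\oP(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $x_i$ is binomial with mean $\mu\geq(1+\eta)\log n$, for some fixed $\eta>0$. The Chernoff bound $\PP\{x_i\leq\theta\mu\}\leq\exp(-\mu(1-\theta\log(e/\theta)))$ is $o(1/n)$ for small $\theta$. The number of edges at a node has mean $O(D)$, and $D\geq\log n$. So w.h.p.\ all degrees are $O(D)$, which gives the three upper bounds. Next, $\Ab_{ii}=-p\I_d$, and the blocks above the diagonal are independent and centered. For each of the $d^2$ positions within a block, these blocks define a triangular $n\times n$ matrix with independent bounded entries of variance $O(p)$. Applying~\eqref{eq:bvh} to its symmetric dilation and summing over the positions bounds $\|\Ab\|$.

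(ii) Condition on which pairs are clean edges and which are outliers. Let $b_i$ be the number of outliers at $i$. Then $\Y_i$ is a sum of $b_i$ independent centered terms of norm $\sqrt d$. The conditional second and fourth moments of $\fn{\Y_i}$ are therefore $db_i$ and $O(b_i^2)$. We have $\E b_i=O(nq)$ and $\E b_i^2=O(nq+n^2q^2)$. Conditioning on one pair being an outlier gives $\E[b_i(x_i-D_{\kappa(i)})^2]=O(nqD)$. Similarly, $\E\fn{\bG}^2=O(N)$. The claims follow from $nq=O(D)$ and Markov's inequality.

(iii) The matrices $\Y_{il}$, $i\in C_h$, are independent and centered. For $k\neq l$ they are also independent of $(\Y_{ik})_{i\in C_h}$. So the summands are uncorrelated, and the sum has the stated mean. Its total variance is at most $\sum_i\E\fn{\Y_i}^4=O(N+N^2/n)=O(\varepsilon^2N^2)$.

(iv) Apply~\eqref{eq:bennett} to each entry, with $t=\eta D$ for a fixed $\eta>0$. In the first case $v=o(D)$. In the second case $v=O(pD)$, and either $p\leq n^{-1/2}$ or $D\geq\sqrt n$. In all cases the bound is smaller than every power of $n$, and we take a union bound.
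\end{proof}

\section{Proof of main results}
\label{sec:proofs}

All deterministic estimates below are made on the event of Lemma~\ref{lem:inputs}(i), for large $n$.

\subsection{Reduction to a program with $K\times K$ blocks}
\label{sec:proof_reduction}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Since $\fn{\Z_i}=O(\fn{\Y_i})$, we have
\begin{equation}
\fn{\bXi_i}=O(\fn{\Y_i}/D),
\label{eq:Xi}
\end{equation}
and the bound on $\bXi$ follows from Lemma~\ref{lem:inputs}(ii).

Let $\De:=\V-\Ph\Ub$. Then $\Ph^\top\De=\bm0$, and hence $\A\De=\Ab\De$. Averaging $\V_i\V_i^\top=\I_d$ over $C_k$ gives
\[
\bm\Sigma_k:=\I_d-\Ub_k\Ub_k^\top=\frac1{m_k}\sum_{i\in C_k}\De_i\De_i^\top\succeq0.
\]
Thus $\M':=\Ph(\Ub\Ub^\top+\diag(\bm\Sigma_1,\dots,\bm\Sigma_K))\Ph^\top$ lies in $\mathcal E_n$. As $\langle\X,\cdot\rangle$ is constant on $\mathcal E_n$, optimality gives $\langle\X-\A,\Ms\rangle\leq\langle\X-\A,\M'\rangle$. Expanding both sides with $(\X-\A)\Ph=-\Y$, we get
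\[
\langle\De,(\X-\Ab)\De\rangle\leq2\langle\Y\Ub,\De\rangle-\sum_k\langle\bG_{kk},\bm\Sigma_k\rangle .
\]
The left side is at least $3c_0D\fn{\De}^2$. The last sum is $O(\fn{\bG}\fn{\De}^2/n)$, and $\fn{\bG}/n=\OP(1)$. Therefore $\fn{\De}=\OP(\sqrt N/D)$. Since $\Ub_k=(\I_d-\bm\Sigma_k)^{1/2}\bU_k$, we obtain
\begin{equation}
\fn{\Ub-\bU}=O(\fn{\De}^2/n)=\OP\big(N/(nD^2)\big).
\label{eq:UU}
\end{equation}
This is $\OP(1/D)$, because $N=O(nD)$.

For $i\in C_k$, \eqref{eq:APhi} gives $(\A\V)_i=x_i\Ub_k+\Y_i\Ub+(\Ab\De)_i=x_i(\bU_k+\F_i'+\F_i'')$, where
\[
\F_i':=\frac{\Y_i\bU}{D_k},\qquad
\F_i'':=(\Ub_k-\bU_k)+\frac{\Y_i(\Ub-\bU)}{x_i}+\frac{D_k-x_i}{x_iD_k}\Y_i\bU+\frac{(\Ab\De)_i}{x_i}.
\]
By~\eqref{eq:UU} and Lemma~\ref{lem:inputs}, the squared norms of the four terms in $\F_i''$, summed over $i$, are of orders $N^2/(nD^4)$, $N/D^4$, $N/D^3$ and $N/D^3$ in probability. Also $\sum_i\fn{\F_i'}^4=\OP(N/D^3)$. Hence $e_i:=\fn{\F_i'}^2+\fn{\F_i''}$ satisfies $\sum_ie_i^2=\OP(N/D^3)$.

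Now apply Lemma~\ref{lem:polar}(ii) to $(\A\V)_i/x_i=(\La_i/x_i)\V_i$. Since $\sym(\F_i'\bU_k^\top)=\Z_i/D_k$, it gives
\[
\V_i=(\Ps\bU)_i+O(e_i),\qquad \La_i-x_i\I_d-\Z_i=\frac{x_i-D_k}{D_k}\Z_i+O(De_i).
\]
Summing the squares and using Lemma~\ref{lem:inputs}(ii) proves the last two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
We have $\La=\X+\Z+\Om-\A$. So \eqref{eq:APhi} gives $\La\Ph=\Z\Ph-\Y+\Om\Ph=-\DD\bXi+\Om\Ph$. Consequently,
\[
\La\Ps=\Om\Ph+\Om\bXi+(\X-\DD)\bXi+\Z\bXi-\Ab\bXi-p\Ph\Ph^\top\bXi .
\]
The first two terms are $O(\fn{\Om})$, since $\Om$ is block diagonal and $\max_i\fn{\bXi_i}=O(1)$. The third and fourth are $\OP(\sqrt{ND}/D)$ by~\eqref{eq:Xi} and Lemma~\ref{lem:inputs}(ii). The fifth is $O(\sqrt D\fn{\bXi})$. For the sixth, notice that
\[
(\Ph^\top\bXi)_{hk}=\frac1{D_h}\Big(\bG_{hk}-\delta_{hk}\sym\Big(\sum_l\bG_{hl}\Q_{lh}\Big)\Big)=\OP(\sqrt N/D).
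\]
So that term is $\OP(p\sqrt n\sqrt N/D)=\OP(\sqrt{N/n})$. Each of the six terms is thus $\OP(\sqrt{N/D})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Since $\La\V=\bm0$, Lemmas~\ref{lem:expand} and~\ref{lem:null} give
\[
\langle\T,\Q\rangle=\langle\Ps\bU-\V,\La\Ps\bU\rangle=\OP(N/D^2).
\]
The same lemmas give
\[
\T=\Ph^\top\La\Ph+(\La\Ph)^\top\bXi+\bXi^\top\La\Ps=\Ph^\top\La\Ph-\bXi^\top\DD\bXi+\OP(N/D^{3/2}).
\]
Fix $k\neq l$. Then $(\Ph^\top\La\Ph)_{kl}=-\bG_{kl}$, and
\[
-(\bXi^\top\DD\bXi)_{kl}=\frac1{D_k}\sum_{i\in C_k}\Z_i\Y_{il}+\frac1{D_l}\sum_{i\in C_l}\Y_{ik}^\top\Z_i-\sum_h\frac1{D_h}\sum_{i\in C_h}\Y_{ik}^\top\Y_{il}.
\]
Each sum over $i$ is a linear function of the tensors in Lemma~\ref{lem:inputs}(iii). The coefficients depend on $\Q$, but they are bounded, so the dependence between $\Q$ and $\Y$ is harmless. In the last sum at least one of $k,l$ differs from $h$, so that sum contributes $\OP(\varepsilon N/D)$. Up to errors of the same order, the first two terms equal
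\[
\frac{m_km_lq}{D_k}\,\mathcal L(\Q_{lk}^\top)=\frac{m_lq}{p}\,\mathcal L(\Q_{kl})
\qquad\text{and}\qquad
\frac{m_km_lq}{D_l}\,\mathcal L(\Q_{kl}^\top)^\top=\frac{m_kq}{p}\,\mathcal L(\Q_{kl}).
\]
Their sum is $w_{kl}\mathcal L(\Q_{kl})$.
\end{proof}

\subsection{The phase transition and the rank}
\label{sec:proof_phase}

\begin{proof}[Proof of Lemma~\ref{lem:blockwise}]
Each $\V_i$ is a polar factor of the $i$-th block row of $\A\V=\DD\Ph\Ub+\Ab\V$. We first analyze a regularized form of this equation, and then show that $\V$ solves it.

\emph{The regularized equation.} For a block row $\bH$, let $\pi(\bH)$ be the Frobenius projection of $\bH/\sigma$ onto the unit ball of the operator norm. This map is $1/\sigma$-Lipschitz, and it returns the polar factor of $\bH$ if $\sigma_{\min}(\bH)\geq\sigma$. We apply $\pi$ to larger matrices one block row at a time. Let
\[
\mathcal B:=\{\B\in\mathbb R^{Kd\times Kd}:\ \|\B_k\B_k^\top-\I_d\|\leq D^{-1/2}\text{ for all }k\}.
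\]
For $\B\in\mathcal B$ and $\|\F\|\leq c_1\sqrt D$, the map $\W\mapsto\pi(\DD\Ph\B+\F\W)$ on $\mathbb R^{nd\times Kd}$ is a contraction with ratio at most $1/2$. Call its fixed point $\W(\B,\F)$. Its block rows have operator norm at most one. Moreover, $\pi(D_k\B_k)$ is the polar factor of $\B_k$, which is within $O(D^{-1/2})$ of $\B_k$. Hence
\begin{equation}
\fn{\W(\B,\F)-\Ph\B}\leq\|\F\|\sqrt{nd}/\sigma+O(\sqrt{n/D})=O(\sqrt{n/D}).
\label{eq:WB}
\end{equation}

\emph{Leaving one node out.} Let $\mathcal B'\subset\mathcal B$ be an $n^{-1/2}$-net in Frobenius norm, of size $n^{O(1)}$. Let $\Ab^{(i)}$ be $\Ab$ with its $i$-th block row and column set to zero, so that $\|\Ab^{(i)}\|\leq\|\Ab\|$. For $\B'\in\mathcal B'$, put $\W^{(i)}:=\W(\B',\Ab^{(i)})$ if $\|\Ab^{(i)}\|\leq c_1\sqrt D$, and $\W^{(i)}:=\Ph\B'$ otherwise. This matrix is independent of the $i$-th block row of $\A$. Conditionally on it, each entry of
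\[
\sum_{j\neq i}\Ab_{ij}(\W^{(i)}-\Ph\B')_j
\]
is a sum of independent, centered, bounded terms. By~\eqref{eq:WB}, the total variance is $O(pn/D)=O(1)$. With $t=D/\sqrt{\log D}$, the bound~\eqref{eq:bennett} is smaller than every power of $n$. The omitted term $j=i$ is $O(1)$. So w.h.p.
\begin{equation}
\max_{i,\ \B'\in\mathcal B'}\fn{(\Ab(\W^{(i)}-\Ph\B'))_i}=O(D/\sqrt{\log D}).
\label{eq:loo}
\end{equation}

Now take any $\B\in\mathcal B$, a nearest $\B'\in\mathcal B'$, and $\W:=\W(\B,\Ab)$. The contraction property gives
\[
\fn{\W-\W^{(i)}}\leq\frac2\sigma\Big(\fn{\DD\Ph(\B-\B')}+\fn{(\Ab-\Ab^{(i)})\W^{(i)}}\Big)=O(1).
\]
Here we used $\fn{\Ph(\B-\B')}\leq1$, and that the last norm is at most $2\sum_j\fn{\Ab_{ij}}$. Put $\bH:=\DD\Ph\B+\Ab\W$, which equals $\A\Ph\B+\Ab(\W-\Ph\B)$ by~\eqref{eq:APhi}. From~\eqref{eq:loo} and $\|\Ab\|=O(\sqrt D)$, we conclude that w.h.p.
\begin{equation}
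\max_i\fn{\bH_i-(\A\Ph)_i\B}=o(D)\qquad\text{uniformly over }\B\in\mathcal B.
\label{eq:H}
\end{equation}

\emph{Identifying the solution.} Write $\Ub=\B\bm O$ with $\B\in\mathbb R^{Kd\times Kd}$ and $\bm O\bm O^\top=\I_{Kd}$. By Lemma~\ref{lem:expand}, $\B\in\mathcal B$ w.h.p. For this $\B$, \eqref{eq:H} gives $\bH_i\bm O=(\A\Ph)_i\bU+\oP(D)$ uniformly in $i$.

We claim that w.h.p.\ $\sigma_{\min}((\A\Ph)_i\bU)\geq3\sigma$ for all $i$. Recall that $x_i\geq4\sigma$. If $q=O(p^2)$, then $(\A\Ph)_i\bU=x_i\bU_{\kappa(i)}+\oP(D)$ by Lemma~\ref{lem:inputs}(iv). In the other case, $\bU\bU^\top=\I_{Kd}+\oP(1)$ by~\eqref{eq:QQ} and~\eqref{eq:QI}, and $(\A\Ph)_i$ contains the block $x_i\I_d+\Y_{i\kappa(i)}=x_i\I_d+\oP(D)$. The claim holds in both cases.

Thus w.h.p.\ $\sigma_{\min}(\bH_i)\geq2\sigma$ for all $i$, and $\W_i\bm O$ is the polar factor of $\bH_i\bm O$. Since $\A\V-\bH\bm O=\Ab(\V-\W\bm O)$, Lemma~\ref{lem:polar}(i) gives
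\[
\fn{\V-\W\bm O}\leq\sigma^{-1}\|\Ab\|\,\fn{\V-\W\bm O}\leq\tfrac12\fn{\V-\W\bm O}.
\]
So $\V=\W\bm O$ and $\A\V=\bH\bm O$. Both assertions follow, because $\La_i=(\bH_i\bH_i^\top)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
If $\Ph^\top\bm u=\bm0$, then Lemma~\ref{lem:blockwise} gives $\bm u^\top\La\bm u\geq(2\sigma-\|\Ab\|)\|\bm u\|^2\geq\sigma\|\bm u\|^2$. Write a null vector of $\La$ as $\bm y=\Ph\bm a+\bm u$ with $\Ph^\top\bm u=\bm0$. Then $\sigma\|\bm u\|^2\leq-\bm u^\top\La\Ph\bm a$. By Lemma~\ref{lem:null},
\[
\|\bm u\|\leq\|\La\Ph\|\,\|\bm a\|/\sigma=\OP(\sqrt N/D)\|\bm a\|.
\]
In particular, $\bm y\mapsto\bm a\in\mathbb R^{Kd}$ is injective on the null space of $\La$. By~\eqref{eq:kkt}, that space has dimension at least $\rank\Ms$. Uniformly over $\bm a$ in its image,
\[
\bm a^\top\T\bm a=\langle\Ps\bm a-\bm y,\La\Ps\bm a\rangle=\langle\bXi\bm a-\bm u,\La\Ps\bm a\rangle=\OP(N/D^{3/2})\|\bm a\|^2.
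\]
The min-max principle completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Split $\mathbb S=\mathbb S_0\oplus\mathbb S_1$ into its block diagonal and off-diagonal parts. The matrix $\Ga$ has a density on $\mathbb S_1$. Uniqueness is clear for $\lambda>0$. For $\lambda=0$ it holds wherever the support function of the feasible set is differentiable, which is almost everywhere.

A solution of~\eqref{eq:limitkkt} lies in $\mathbb S$, because $\T^\circ_{kk}=-\sum_{l\neq k}\T^\circ_{kl}\Q^\lambda_{lk}$. Consider the semialgebraic set
\[
\mathcal N:=\{(\Q,\T)\in\mathbb S^2:\ \Q\in\mathcal E_K,\ \T\succeq0,\ \T\Q=\bm0,\ \rank\T+\rank\Q<Kd\}.
\]
For $(\Q,\T)\in\mathcal N$ and a positive definite $\B\in\mathbb S_0$, the matrix $\B\Q\B-\B^{-1}\T\B^{-1}\in\mathbb S$ is singular. Its two terms are its positive and negative parts, and the diagonal blocks of the first term determine $\B$. So this matrix determines $(\Q,\T,\B)$.

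Semialgebraic maps do not increase dimension, and injective ones preserve it~\cite[Section 2.8]{bcr}. Hence $\dim\mathcal N+\dim\mathbb S_0\leq\dim\mathbb S-1$, that is, $\dim\mathcal N<\dim\mathbb S_1$. If the rank identity fails, then by~\eqref{eq:limitkkt} $\Ga$ lies in the image of $\mathcal N$ under a fixed linear map into $\mathbb S_1$. That image has measure zero.
\end{proof}

\subsection{Exact recovery with an unknown number of clusters}
\label{sec:proof_exact}

\begin{proof}[Proof of Lemma~\ref{lem:entries}]
We have $\fn{\bm h_i}=O(D)$, and $\bm h_i$ contains the block $x_i\I_d+\oP(D)$, uniformly in $i$. This gives the claim on the singular values. Since $\bm h_i=D_{\kappa(i)}\Ph_i+(\Ab\Ph)_i$, Lemma~\ref{lem:polar}(i) gives
\[
\sum_i\fn{\bP_i-\Ph_i}^2=O(\fn{\Ab\Ph}^2/D^2)=O(n/D).
\]
By~\eqref{eq:QQ} and~\eqref{eq:QI}, $\bU=\bU'+\oP(1)$ for some $\bU'$ with $\bU'\bU'^\top=\I_{Kd}$. Lemma~\ref{lem:blockwise} then gives $(\A\V)_i=\bm h_i\bU'+\oP(D)$ uniformly in $i$. The polar factor of $\bm h_i\bU'$ is $\bP_i\bU'$. So Lemma~\ref{lem:polar}(i) gives $\V_i=\bP_i\bU'+\oP(1)$ uniformly, which proves the last claim.
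\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ld}]
For $i\in C_k$, $l\neq k$ and fixed $t\geq0$, independence gives
\begin{equation}
\E\exp\Big(t\Big(\frac{\Tr\Y_{il}}{d}-x_i\Big)\Big)=\big(1+q(\psi_d(t)-1)\big)^{m_l}\big(1-p(1-e^{-t})\big)^{m_k-1}=n^{-g_{kl}(t)+o(1)}.
\label{eq:mgf}
\end{equation}

\emph{The case $J>1$.} For $\B\in\mathbb R^{d\times d}$, let $\nu(\B):=\max_{\bm O\in\SO(d)}\langle\B,\bm O\rangle/d\geq0$. If $\det\B>0$, then $\nu(\B)$ is the mean of the singular values of $\B$. Hence $\det\B\leq\nu(\B)^d$ for every $\B$.

Fix $k\neq l$, and choose $t,\delta>0$ with $g_{kl}(t)-2\delta t>1$. For a fixed $\bm O\in\SO(d)$, the variable $\langle\Y_{il},\bm O\rangle$ has the law of $\Tr\Y_{il}$ and is independent of $x_i$. By~\eqref{eq:mgf},
\[
\PP\{\langle\Y_{il},\bm O\rangle/d\geq x_i-2\delta\log n\}\leq n^{-g_{kl}(t)+2\delta t+o(1)}=o(1/n).
\]
As $\fn{\Y_{il}}=O(\log n)$, a net of $\SO(d)$ of constant size determines $\nu(\Y_{il})$ up to $\delta\log n$. A union bound shows that w.h.p.\ $\nu(\Y_{il})\leq x_i-\delta\log n$ for all $i\in C_k$. It follows that $x_i^d-\det\Y_{il}\geq\delta^d\log^dn$.

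\emph{The case $J<1$.} Choose $k\neq l$ such that $g:=g_{kl}$ has supremum below one. Since $\rho_k\alpha>1$, this forces $\beta>0$. The function $g$ is strictly concave, with $g'(0)>0$ and $g(t)\to-\infty$. So it has a unique maximizer $t_*>0$. Put $\xi:=\rho_k\alpha e^{-t}$ and $y:=\rho_l\beta\psi_d'(t)$, so that $g'(t)=\xi-y$. For $t$ slightly larger than $t_*$ and all small $\delta>0$,
\[
y>\xi\qquad\text{and}\qquad g(t)+t(y-\xi+2\delta)<1.
\]

Fix $L\subset C_k$ of size $\lfloor n/\log^2n\rfloor$. For $i\in L$, let $x_i'$ count the clean edges from $i$ to $C_k\setminus L$. The pairs $(x_i',\Y_{il})$, $i\in L$, are independent, and \eqref{eq:mgf} holds with $x_i'$ in place of $x_i$. Also, $\max_{i\in L}(x_i-x_i')=\oP(\log n)$ by~\eqref{eq:bennett}.

Tilt the law of one pair by a density proportional to $\exp(t(\Tr\Y_{il}/d-x_i'))$. The edges remain independent. The matrix $\E[\R e^{t\Tr\R/d}]$ commutes with all orthogonal matrices, so it equals $\psi_d'(t)\I_d$. Under the tilted law, $x_i'$ and $\Y_{il}$ therefore have means $(\xi+o(1))\log n$ and $(y+o(1))\log n\cdot\I_d$, and variances $O(\log n)$. By Chebyshev's inequality, the event
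\[
\mathcal F_i:=\{|x_i'/\log n-\xi|\leq\delta,\ \|\Y_{il}/\log n-y\I_d\|\leq\delta\}
\]
has tilted probability tending to one. Undoing the tilt gives $\PP(\mathcal F_i)\geq n^{-g(t)-t(y-\xi+2\delta)-o(1)}$. Hence $|L|\,\PP(\mathcal F_i)\to\infty$, and w.h.p.\ some $\mathcal F_i$ occurs. If $\delta$ is small enough, that node satisfies $\det\Y_{il}-x_i^d\geq\frac12(y^d-\xi^d)\log^dn$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The expression in~\eqref{eq:old} decreases in $\tau\in(0,\alpha)$, so we may take $\tau=\sqrt{K\beta}$. Put $a=\alpha/K$, $\theta=\tau/K$ and $\phi(t)=e^t-1-t$. The variable $\Tr\R/d$ is centered and at most one, and its variance is at most $1/2$. Hence $\psi_d(t)-1\leq\phi(t)/2$, and
\[
g_{kl}(t)\geq a(1-e^{-t})-\theta^2\phi(t)/2 .
\]
Let $s>0$ solve $\theta\phi(s)=1$. Condition~\eqref{eq:old} says that $a>\theta$ and $\theta\phi(\log(a/\theta))>1$. Therefore $a>\theta e^s=\theta+\theta s+1$.

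If $s\geq1/2$, then $g_{kl}(s)>1+\theta(s-1/2)\geq1$. If $s<1/2$, take $t=2/\theta=2\phi(s)$. Since $2\phi(u)\leq u^2(1+u/2)$ on $[0,1]$, we have $t\leq s$ and
\[
g_{kl}(t)>(2+2s+t)(1-t/2)-(1+t/2)\geq1+\tfrac32s(1-s)>1.\qedhere
\]
\end{proof}

\end{document}
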